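\documentclass[10pt,journal]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\title{A short proof of the back-off rate formula for CSMA/CA networks with a chordal conflict graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For an ideal CSMA/CA network with a chordal conflict graph, Van Houdt found an explicit formula for the back-off rates that achieve given target throughputs. His theorem covers every positive target vector that sums to less than one on each clique, and states that no other rates achieve the same target. The original proof computes normalizing constants by induction and takes uniqueness from earlier work.

We give a shorter proof of the full theorem. The chain rule for conditional probabilities shows that the formula recovers arbitrary positive back-off rates from their throughputs. This proves uniqueness. It also bounds the rates, so that existence follows by maximizing a likelihood function over a cube. No normalizing constant has to be evaluated. Apart from elementary calculus and probability, we only use that a chordal graph has a clique tree.
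\end{abstract}

\section{Introduction}
In a network that uses carrier-sense multiple access with collision avoidance (CSMA/CA), a node waits for a random back-off time before each transmission, and transmits only when the nodes it interferes with are silent. The \emph{ideal} model \cite{boorstyn} describes such a network by a conflict graph and one back-off rate per node. A basic design problem is to choose these rates so that every node obtains a prescribed throughput.

The achievable throughput vectors were described in \cite{jiang}, and each of them is achieved by a single vector of rates \cite{ven1}. Closed forms for this vector were obtained for line networks with equal targets \cite{ven2} and for trees \cite{yun}. Van Houdt \cite[Theorem 4]{vh} extended these results to all \emph{chordal} conflict graphs. His proof is a verification: it substitutes the formula into the model, computes the normalizing constants of a family of subnetworks by induction, and from these obtains the constant of the whole network and then the throughputs. Uniqueness comes from \cite{ven1}.

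The purpose of this paper is to prove the same theorem without this verification. We start from arbitrary positive rates. The throughput of a node divided by its rate is the probability that the node and its neighbors are all silent. In a chordal graph this event can be checked one clique at a time, and doing so produces the formula. The formula in turn shows that the rates stay below an explicit cap as long as no node exceeds its target. Maximizing the likelihood function of \cite{jiang} subject to this cap gives rates for which no node exceeds its target, and for which a node can only fall short if its rate equals the cap. Hence all the targets are met.

Section \ref{sec:model} recalls the model and Section \ref{sec:chordal} contains the proof. Section \ref{sec:related} credits its ingredients and compares it with earlier arguments, and Section \ref{sec:conclusion} concludes.

\section{Model description}\label{sec:model}
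Let $G$ be an undirected conflict graph on the nodes $V=\{1,\ldots,n\}$, and let $\mathcal{N}_i^+$ consist of node $i$ and its neighbors. The state of the network is its set $I$ of active nodes. It belongs to the collection $\Omega$ of subsets of $V$ that contain no two neighbors. For a positive vector $\vec\nu$ of back-off rates, the steady state distribution has the product form \cite{boorstyn}
\begin{equation}\label{eq:pi}
\pi(I)=\frac{1}{Z(\vec\nu)}\prod_{i\in I}\nu_i,
\qquad
Z(\vec\nu)=\sum_{I\in\Omega}\prod_{i\in I}\nu_i,
\end{equation}
which we take as the definition of the model. The \emph{throughput} of node $i$ is $\tau_i=P[i\in I]$, and $\vec\nu$ \emph{achieves} a target vector $\vec\theta$ if $\vec\tau=\vec\theta$.

Call a set $X\subseteq V$ \emph{silent} if $I\cap X=\emptyset$. This event has positive probability, as $\pi(\emptyset)>0$. As in \cite{vh}, we write
\[
g_X(\vec\theta)=1-\sum_{s\in X}\theta_s .
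\]
Three standard facts hold for every conflict graph.
\begin{enumerate}
\item[(a)] \emph{A clique $X$ is silent with probability $g_X(\vec\tau)$.} Indeed, at most one of its nodes is active.
\item[(b)] \emph{We have $\tau_i=\nu_i\,P[\mathcal{N}_i^+\text{ silent}]$.} Indeed, activating $i$ maps the states in which $\mathcal{N}_i^+$ is silent bijectively to those that contain $i$, and multiplies their probabilities by $\nu_i$.
\item[(c)] \emph{Let $A,S,B$ partition $V$, with no edge between $A$ and $B$. Given that $S$ is silent, $I\cap A$ and $I\cap B$ are independent.} Indeed, the states that avoid $S$ are exactly the unions of a state within $A$ and a state within $B$, and the product in \eqref{eq:pi} splits accordingly.
\end{enumerate}

\section{Chordal conflict graphs}\label{sec:chordal}
A graph is chordal if it has no induced cycle of length four or more. Let $\mathcal{K}$ be the set of maximal cliques of a chordal graph $G$. A classical result (see \cite{gavril} or \cite[Theorem 3.1]{blair}) states that there is a tree $T=(\mathcal{K},\mathcal{E})$, called a \emph{clique tree},\footnote{If $G$ is disconnected, link the clique trees of its components into one tree in any manner.} such that
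\begin{enumerate}
\item[(T1)] for each node $i$, the members of $\mathcal{K}$ that contain $i$ form a nonempty subtree $T_i$ of $T$.
\end{enumerate}
Since every edge of $G$ lies in a maximal clique, we also have that
\begin{enumerate}
\item[(T2)] two distinct nodes are neighbors if and only if some member of $\mathcal{K}$ contains both.
\end{enumerate}

\subsection{Clique tree representation}\label{sec:tree}
Fix any clique tree $T$. The formula of \cite[Equation 6]{vh} is
\begin{equation}\label{eq:r}
r_i(\vec\theta)=\theta_i\,
\frac{\displaystyle\prod_{\{K,K'\}\in\mathcal{E},\ i\in K\cap K'} g_{K\cap K'}(\vec\theta)}
{\displaystyle\prod_{K\in\mathcal{K},\ i\in K} g_K(\vec\theta)},
\end{equation}
where the upper product runs over the edges of $T_i$ and the lower one over its cliques. We first show that it recovers the rates from the throughputs.

\begin{lemma}\label{lem:recover}
Let $G$ be chordal and let $\vec\nu$ be any positive vector of back-off rates, with throughput vector $\vec\tau$. Then $\nu_i=r_i(\vec\tau)$ for every node $i$.
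\end{lemma}
\begin{proof}
List the cliques of $T_i$ as $K_1,\ldots,K_k$, in order of their distance from $K_1$. By (T2) their union is $\mathcal{N}_i^+$. For $j\geq 2$, let $e_j$ be the first edge on the path from $K_j$ to $K_1$, and let $S_j$ be the intersection of the two cliques that it joins. Thus $e_2,\ldots,e_k$ are the edges of $T_i$, and $S_j$ is contained both in $K_j$ and in $K_1\cup\cdots\cup K_{j-1}$.

Deleting $e_j$ cuts $T$ into two sides, with $K_1,\ldots,K_{j-1}$ on one side and $K_j$ on the other. By (T1), each node outside $S_j$ occurs on exactly one side. By (T2), two such nodes on different sides are not neighbors. Hence (c) and (a) give
\begin{multline*}
P[K_j\text{ silent}\mid K_1,\ldots,K_{j-1}\text{ silent}]\\
=P[K_j\text{ silent}\mid S_j\text{ silent}]
=\frac{g_{K_j}(\vec\tau)}{g_{S_j}(\vec\tau)}.
\end{multline*}
By (b) and the chain rule,
\[
\frac{\tau_i}{\nu_i}=P[K_1,\ldots,K_k\text{ silent}]
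=g_{K_1}(\vec\tau)\prod_{j=2}^k\frac{g_{K_j}(\vec\tau)}{g_{S_j}(\vec\tau)},
\]
that is, $\nu_i=r_i(\vec\tau)$.
\end{proof}

As an illustration, take the graph with maximal cliques $K_1=\{1,2,3\}$ and $K_2=\{2,3,4\}$ and set all rates to $1$. There are six equally likely states, and $\vec\tau=(1/3,1/6,1/6,1/3)$. The clique $K_1$ is silent with probability $1/3$. Given this, $K_2$ is silent with probability $g_{K_2}(\vec\tau)/g_{\{2,3\}}(\vec\tau)=1/2$. The product $1/6$ equals $\tau_2/\nu_2$.

\begin{theorem}[{Van Houdt \cite[Theorem 4]{vh}}]\label{th:main}
Let $G$ be chordal and let $\vec\theta$ be a positive vector with $\sum_{s\in K}\theta_s<1$ for every maximal clique $K$. Then $\vec\nu$ achieves $\vec\theta$ if and only if $\nu_i=r_i(\vec\theta)$ for $i=1,\ldots,n$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:recover}, any vector that achieves $\vec\theta$ equals $(r_1(\vec\theta),\ldots,r_n(\vec\theta))$. It therefore suffices to show that \emph{some} vector achieves $\vec\theta$.

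Put $\delta=\prod_{K\in\mathcal{K}}g_K(\vec\theta)>0$, and let $\vec\nu$ maximize the continuous function
\[
F(\vec\nu)=\frac{\nu_1^{\theta_1}\cdots\nu_n^{\theta_n}}{Z(\vec\nu)}
\]
over the cube $[0,1/\delta]^n$. As $F$ is nonnegative and vanishes exactly when a coordinate does, $\vec\nu$ is positive. Let $\vec\tau$ be its throughput vector. By \eqref{eq:pi} we have $\nu_i\,\partial Z/\partial\nu_i=\tau_i Z$, and so
\begin{equation}\label{eq:grad}
\frac{\partial\log F}{\partial\nu_i}=\frac{\theta_i-\tau_i}{\nu_i}.
\end{equation}
Each $\nu_i$ can be decreased within the cube, so these derivatives are nonnegative: $\tau_i\leq\theta_i$ for all $i$. Hence $g_K(\vec\tau)\geq g_K(\vec\theta)$ for all $K$, and the lower product in $r_i(\vec\tau)$ is at least $\delta$. The upper product is at most $1$, so Lemma \ref{lem:recover} yields
\[
\nu_i=r_i(\vec\tau)\leq \tau_i/\delta<1/\delta .
\]
Each $\nu_i$ can therefore also be increased within the cube. Thus the derivatives \eqref{eq:grad} vanish, and $\vec\tau=\vec\theta$.
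\end{proof}

\noindent{\bf Remarks.}

1) By (a) and (b), every throughput vector is positive and sums to less than one on each clique. For a chordal graph the hypotheses of Theorem \ref{th:main} thus describe exactly the achievable vectors. Moreover, $r_i(\vec\theta)$ does not depend on the clique tree, since Lemma \ref{lem:recover} applies to each of them.

2) The computation in Lemma \ref{lem:recover} applies to any subtree of $T$. For $T$ itself it gives
\[
\frac{1}{Z(\vec\nu)}=P[V\text{ silent}]
=\frac{\prod_{K\in\mathcal{K}}g_K(\vec\tau)}
{\prod_{\{K,K'\}\in\mathcal{E}}g_{K\cap K'}(\vec\tau)} .
\]
So the normalizing constant of \cite[Lemma 2]{vh}, on which the original proof rests, is here a by-product.

\subsection{Perfect elimination ordering representation}
The proof of Theorem \ref{th:main} is complete. We add that it also yields the second expression for the rates in \cite[Equation 9 and Proposition 1]{vh}. Order the nodes, let $M_v$ be the set of neighbors of $v$ that come after $v$, and put $C_v=M_v\cup\{v\}$. The order is a \emph{perfect elimination ordering} if every $C_v$ is a clique.

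\begin{prop}\label{prop:peo}
Let $G$ and $\vec\theta$ be as in Theorem \ref{th:main}. For every perfect elimination ordering and every node $i$,
\begin{equation}\label{eq:peo}
r_i(\vec\theta)=\theta_i\,
\frac{\prod_{v:\,i\in M_v}g_{M_v}(\vec\theta)}
{\prod_{v:\,i\in C_v}g_{C_v}(\vec\theta)} .
\end{equation}
\end{prop}
\begin{proof}
The proofs in Section \ref{sec:tree} use (T1) and (T2), but not the maximality of the cliques. It is therefore enough to find a tree of cliques with these two properties for which \eqref{eq:r} becomes the right-hand side of \eqref{eq:peo}.

Take the sets $C_v$ together with the empty set, which serves as the root. The parent of $C_v$ is the root if $M_v=\emptyset$. Otherwise it is $C_u$, where $u$ is the first node of $M_v$. As $M_v$ is a clique, $C_v$ meets its parent exactly in $M_v$, so \eqref{eq:r} takes the required form. It also follows that if $i\in C_v$ and $v\neq i$, then the parent of $C_v$ contains $i$. Every set that contains $i$ is thus joined to $C_i$ through sets that contain $i$, which is (T1). Finally, (T2) holds because each $C_v$ is a clique and contains every edge whose earlier end is $v$.
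\end{proof}

\section{Related work}\label{sec:related}
Theorem \ref{th:main} and Proposition \ref{prop:peo} are due to Van Houdt \cite{vh}. Besides the proof by normalizing constants \cite[Lemmas 1 and 2]{vh}, that paper points out a second route. It shows how to update the rates when a node whose neighbors form a clique is added \cite[Theorem 5]{vh}; a similar recursion for $Z$ is used in \cite[Proposition 3.1]{rrv}. This route recomputes the throughputs of three classes of nodes at each step, and uses another induction to arrive at \eqref{eq:r} \cite[Proposition 1]{vh}. Both routes prove the ``if'' part of the theorem and rely on \cite{ven1} for the ``only if'' part.

Swamy, Bellam, Ganti and Jagannathan \cite[Theorem 4]{swamy} and Van Houdt \cite[Section VII]{vh2} later showed that the Kikuchi approximation built on the maximal cliques gives the exact rates on chordal graphs. The connection with junction trees is noted in \cite{swamy}. The junction tree factorization \cite{lauritzen,wj} writes the whole distribution $\pi$ in terms of its marginals on the cliques and on their intersections. It implies Lemma \ref{lem:recover}, and our proof of the lemma is the classical conditional independence argument behind it, cut down to the single event that matters in view of the familiar balance equation (b). We claim no novelty for that argument. The factorization starts from given rates, however. To obtain the ``if'' part from junction tree theory, one also needs the converse theorem, that consistent marginals can be glued into a distribution with those marginals, and must check that this distribution has the form \eqref{eq:pi}. Neither step is needed here.

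The function $\log F$ and its gradient \eqref{eq:grad} are taken from Jiang and Walrand \cite{jiang}; see also \cite{jssw}. Confining the rates to a bounded set is a common device in this literature on adaptive algorithms. In these papers the existence of an unconstrained maximizer is derived from the assumption that $\vec\theta$ is interior to the convex hull of the indicator vectors of the states. To reach that assumption from the clique inequalities of Theorem \ref{th:main}, one would invoke the perfection of chordal graphs and the description of the stable set polytope of a perfect graph \cite{chvatal}. Our proof bypasses all of these results by using \eqref{eq:r} itself to keep the maximizer away from the boundary of the cube. We are not aware of an earlier use of this step, which makes one direction of the theorem a consequence of the other.

\section{Conclusions}\label{sec:conclusion}
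We gave a short proof of Van Houdt's theorem on ideal CSMA/CA networks with a chordal conflict graph, in both directions and for all positive targets that sum to less than one on each clique. Chordality is used once, to write the probability of a silent neighborhood as a product of conditional probabilities. This identity explains the factors in the formula, proves that the rates are unique, and supplies the bound from which their existence follows.

\end{document}
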